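# Your GFlowNet Is One Coin Flip Away from PSPACE: The Complexity of Approximate Optimal Transport with Three Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-flow Generative Flow Networks (GFlowNets) solve optimal transport (OT) problems on graphs. This suggests that small neural policies could approximate transport on exponentially large state spaces. We determine the complexity of this task once a third marginal constraint is present. Let the graph be the hypercube $\{0,1\}^n$, and let every prescribed distribution be uniform on an affine subspace. If the environment flips a single fair coin at termination, then approximating the minimum flow to a small constant fraction of the diameter is PSPACE-complete. The same holds for the Wasserstein barycenter of three such distributions. Consequently, some instances have no near-optimal policy of polynomial size unless the polynomial hierarchy collapses. Access to exact inference does not help unless the counting hierarchy collapses. The proof rests on a new characterization of PSPACE, in which three uniform marginals replace all the rounds of an interactive proof. For two marginals and no coin, we exclude small policies under a cryptographic assumption, and we leave PSPACE-hardness of approximation open.

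## 1 Introduction

GFlowNets (Bengio et al., 2021) sample a discrete object by running a learned policy on a graph. When the graph has cycles, the total flow equals the expected number of moves, and it becomes a quantity to minimize (Brunswic et al., 2024; Morozov et al., 2025). Maksimov et al. (2026) showed that if both the initial and the terminal distribution are fixed, the minimum flow is the OT cost for the graph distance. They proposed neural policies as a way to approximate OT when the graph is too large for a linear programming solver. Beigi et al. (2025) similarly ask for near-optimal transport in time polynomial in the dimension.

This programme depends on two questions. How hard is it to *approximate* transport between distributions that are each easy to sample? Does a small near-optimal policy *exist*, however long we are willing to train?

Known lower bounds leave much room. Taşkesen et al. (2023) proved #P-hardness of OT with a product marginal, but only at very high accuracy. Altschuler and Boix-Adserà (2022) proved NP-hardness of Wasserstein barycenters, with a growing number of marginals and inverse-polynomial accuracy. NP-hardness does not exclude a short description of the solution. PSPACE-completeness with a constant gap is known for *causal* transport, together with the resulting obstruction to small couplings (Ben Daniel, 2026). There the coupling must respect a time order, so it can play the prover of an interactive proof. An ordinary coupling has no time order, and it can choose every message knowing all future challenges.

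In this paper, we show that three marginal constraints suffice to control such a prover. The argument has two parts: 1) each message is recorded as a mean-zero perturbation of a noise table, which a lucky lie biases at first order and an honest message changes only at second order; 2) re-randomizing the claim in every round lets all odd rounds share one marginal and all even rounds share another.

Our contributions are as follows.

1. We prove that every PSPACE statement has non-interactive proofs whose soundness rests only on three substrings being uniformly distributed (Theorem 3.4). With one substring, the same definition gives only languages in the class AM.
2. We deduce that two transport problems on the hypercube are PSPACE-complete to approximate (Theorem 3.2). One is the minimum-flow problem with one terminal coin flip. The other is the barycenter of three distributions. The inputs are just systems of linear equations over $\mathbb F_2$.
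3. We derive conditional lower bounds on the size of any near-optimal policy, independent of the loss and the training algorithm (Section 3.4).

We use the arithmetization of Lund et al. (1992), Shamir (1992) and Shen (1992), and the random curves of Beaver and Feigenbaum (1990). The encoding of constraints into linear codes follows Arora et al. (1997). Keeping a prover honest through statistics with known means goes back to Feigenbaum and Fortnow (1993). The closest results in spirit replace interaction by two no-signaling provers (Ito et al., 2009) or by two quantum messages (Liu, 2026). Theorem 3.4 implies Liu's equality QIP(2) = PSPACE in a few lines (Appendix A.5).

## 2 Background

### 2.1 Non-Acyclic GFlowNets

An environment is a finite directed graph with an initial state $s_0$ and a sink $s_f$. Let $U$ be the children of $s_0$ and $X$ the parents of $s_f$. A trajectory enters at some $u\in U$, makes *moves* according to a forward policy, and stops at some $x\in X$. The flow of an edge is the expected number of times it is used. The total flow on internal edges is therefore the expected number of moves.

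Prescribe the law $\mathcal L$ of $u$, called the *leward*, and the law $\mathcal R$ of $x$. Suppose every $x$ is reachable from every $u$. By Theorem 3.2 of Maksimov et al. (2026), the minimum total flow is

$$W_1(\mathcal L,\mathcal R)=\min_{\Pi}\ \mathbb E_{\Pi}\, d(u,x),\tag{1}$$

where $d$ is the graph distance and $\Pi$ ranges over couplings of $\mathcal L$ and $\mathcal R$.

### 2.2 Barycenters via Linear Programming

For $x_1,\dots,x_M\in\{0,1\}^n$, let $D(x_1,\dots,x_M)$ be the number of coordinates on which they do not all agree. For $M=2$ this is the Hamming distance $d$. For $M=3$, minimizing coordinate by coordinate gives

$$\min_{y\in\{0,1\}^n}\sum_j d(x_j,y)=D,\qquad \min_{y\in\mathbb R^n}\sum_j\|x_j-y\|_2^2=\tfrac23D .$$

The multi-marginal formulation of barycenters (Agueh and Carlier, 2011; see Altschuler and Boix-Adserà, 2022, Proposition 2.1) then reads

$$\min_\rho\sum_{j=1}^3W_1(\mathcal L_j,\rho)=\min_\Pi\ \mathbb E_\Pi D=\frac32\min_{\rho'}\sum_{j=1}^3W_2^2(\mathcal L_j,\rho').\tag{2}$$

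Here $\Pi$ ranges over couplings of $\mathcal L_1,\mathcal L_2,\mathcal L_3$, the law $\rho$ is on the cube, and $\rho'$ is on Euclidean $\mathbb R^n$.

### 2.3 Tools from Complexity Theory

Deciding the truth of a quantified Boolean formula $\Psi$ with a 3-CNF matrix is PSPACE-complete. We use four further known facts.

**Fact 2.1** (Shen, 1992; recalled in Appendix A.1). *Let $\Psi$ have $\ell$ variables. There are $T,\Delta\le\mathrm{poly}(|\Psi|)$ and, over any finite field, $\ell$-variate polynomials $f_0,\dots,f_T$ of total degree at most $\Delta$ with the following properties. The polynomial $f_0$ is the constant truth value of $\Psi$. For $1\le t\le T$,*

$$f_{t-1}(z)=\Phi_t\big(z,\ f_t(z^{t,0}),\ f_t(z^{t,1})\big),\tag{3}$$

*where $z^{t,b}$ is $z$ with a specified coordinate $i_t$ set to $b$. Both $f_T$ and the maps $\Phi_t$ can be evaluated with polynomially many field operations.*

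**Fact 2.2** (proofs of proximity; Ben-Sasson et al., 2006; Dinur, 2007). *For every $\delta_1>0$ there are constants $q$ and $\varepsilon_1>0$ such that the following holds. A circuit can be converted in polynomial time into a list of constraints, each on at most $q$ input or auxiliary bits. Every accepted input extends to an assignment satisfying all constraints. If an input differs from every accepted input in at least a $\delta_1$ fraction of positions, then all its extensions violate at least an $\varepsilon_1$ fraction of the constraints.*

**Fact 2.3** (Luby and Nisan, 1993; Borodin, 1977). *For fixed $\varepsilon>0$, packing linear programs can be approximated within a factor $1+\varepsilon$ in NC. Hence polynomial space suffices for exponentially large packing programs whose entries are computable in polynomial time.*

**Fact 2.4** (Stockmeyer, 1985). *For every oracle $\mathcal O$, the acceptance probability of a circuit with $\mathcal O$-gates can be approximated within a factor $1+\varepsilon$ in randomized polynomial time with an $\mathrm{NP}^{\mathcal O}$ oracle.*

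## 3 GFlowNets and Polynomial Space

We restrict attention to instances in which neither navigation nor sampling is difficult.

**Assumption 3.1.**

- The internal states are the points of $\mathbb F_2^n$, and a move flips one coordinate.
- The sets of initial and terminal states are nonempty affine subspaces, given by linear equations.
- Every leward is uniform on its subspace.

Shortest paths are then explicit. Exact sampling, probabilities and coordinate-wise conditionals are all available through Gaussian elimination.

### 3.1 Minimum-flow formulations

**One coin.** An instance consists of subspaces $U,X$ and linear maps $o_0,o_1:\mathbb F_2^n\to\mathbb F_2^k$ such that $(o_0,o_1)$ maps $X$ onto $\mathbb F_2^{2k}$. When the policy stops at $x\in X$, the environment flips a fair coin $b$ and emits the object $(b,o_b(x))$. This is a stochastic GFlowNet environment (Pan et al., 2023) with one random transition per trajectory. The reward is uniform on $\{0,1\}\times\mathbb F_2^k$. By (1), the minimum flow under reward matching is

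$$\mathrm{Coin}^\star=\min\big\{\mathbb E_\Pi\, d(u,x):\ \Pi\text{ is a law on }U\times X\text{ with each of }u,\ o_0(x),\ o_1(x)\text{ uniform}\big\}.\tag{4}$$

**Three lewards.** An instance consists of subspaces $U_1,U_2,U_3$ with uniform laws $\mathcal L_j$. The environment is deterministic and every state is terminal. Three GFlowNets start from these lewards and must reach a common terminal law of their choice. By (1), their minimum combined flow is the barycenter value (2). We denote it by $\mathrm{Bar}^\star$.

Both values lie in $[0,n]$. We can now state the main result.

**Theorem 3.2.** *There is an absolute constant $\gamma>0$ such that the following holds for each of $V=\mathrm{Coin}^\star$ and $V=\mathrm{Bar}^\star$. Given an instance satisfying Assumption 3.1 and a rational $\theta$, distinguishing*

$$V\le\theta\qquad\text{from}\qquad V\ge\theta+\gamma n$$

*is PSPACE-complete under polynomial-time many-one reductions.*

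In particular, approximation within some constant factor larger than one is PSPACE-hard. By (2), the theorem also covers the quadratic Wasserstein barycenter of three distributions in $\mathbb R^n$.

### 3.2 Proofs with three uniform marginals

We first define the noise tables. Fix a finite set $I$ and a power of two $N$. A *seed* $\sigma$ assigns two numbers from $\{0,\dots,N-1\}$ to each $i\in I$. Let $\mathrm{val}(\sigma)_i$ be their sum minus $N-1$. For a uniform seed, the entries of $\mathrm{val}(\sigma)$ have mean zero and absolute value less than $N$. Let $\mu$ be the law of this vector.

**Lemma 3.3.** *Let $\xi\sim\mu$. Let $c\in\mathbb Z^I$ be an independent random vector with $\mathbb Ec=0$ and $\|c\|_1\le B$. Then the law of $\xi+c$ is within total variation distance $2B^2/N^2$ of $\mu$.*

The proof is in Appendix A.2. What matters is that the bound has order $N^{-2}$, whereas a biased shift is visible at order $N^{-1}$.

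**Theorem 3.4.** *Given $\Psi$ and $\delta\in(0,1/2)$, one can construct in time $\mathrm{poly}(|\Psi|,\log(1/\delta))$ a circuit accepting a set $W\subseteq\{0,1\}^m$, and projections $\pi_1,\pi_2,\pi_3$ onto disjoint blocks of $k$ coordinates, such that:*

1. *If $\Psi$ is true, there is a random string $\omega$ with each $\pi_j(\omega)$ exactly uniform and $\Pr[\omega\in W]\ge1-\delta$.*
2. *If $\Psi$ is false, there are sets $B_1,B_2,B_3\subseteq\{0,1\}^k$ of density at most $\delta$ such that every $w\in W$ has $\pi_j(w)\in B_j$ for some $j$.*

*Proof.* **1. Records.** Take $T,\Delta$ from Fact 2.1. Let $h$ and $N$ be the least powers of two with

$$h\ge4\Delta T,\qquad N\ge384\,T^2h^2 .$$

Let $\mathbb F$ be the field with $2h$ elements. Fix $H\subseteq\mathbb F\setminus\{0,1\}$ of size $h$, and put $I=H\times\mathbb F$. The sets $\mathbb F$ and $H$ and the set of seeds have sizes that are powers of two, so we identify each with the set of all bit strings of some length.

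Given $z_t,a_t\in\mathbb F^\ell$, define the curve

$$\Gamma_t(r)=(1-r)\,z_t^{t,0}+r\,z_t^{t,1}+r(1-r)\,a_t .$$

A *record* consists of univariate polynomials $g_1,\dots,g_T$ of degree at most $2\Delta$, together with three separately stored *views*:

$$V_1=\big(z_1,\ (a_t,r_t,\sigma_t)_{t\le T}\big),\qquad V_2=(z_t,a_t,\sigma'_t)_{t\text{ odd}},\qquad V_3=(z_t,a_t,\sigma'_t)_{t\text{ even}} .$$

Here $r_t\in H$, and $\sigma_t,\sigma_t'$ are seeds. We pad the views to equal length with ignored bits. View $V_1$ determines all the points through $z_{t+1}=\Gamma_t(r_t)$. Put $v_1=1$ and $v_{t+1}=g_t(r_t)$, and define $c_t\in\mathbb Z^I$ by

$$c_t(r,v)=\mathbb I[g_t(r)=v]\,\big(h\,\mathbb I[r=r_t]-1\big).\tag{5}$$

The record is *valid* if the following conditions hold.

- (a) The copies of $z_t,a_t$ in $V_2$ and $V_3$ agree with those determined by $V_1$.
- (b) $v_t=\Phi_t(z_t,g_t(0),g_t(1))$ for all $t\le T$, and $v_{T+1}=f_T(z_{T+1})$.
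- (c) $\mathrm{val}(\sigma'_t)=\mathrm{val}(\sigma_t)+c_t$ for all $t\le T$.

Records have polynomial length, and validity can be checked in polynomial time.

**2. True formulas.** We construct a random record with exactly uniform views. Draw $z_1$ and the padding uniformly. In round $t$, draw $a_t$ uniformly and set $g_t=f_t\circ\Gamma_t$.

Condition on everything drawn so far, so that $g_t$ is fixed. For uniform $r_t\in H$, equation (5) gives $\mathbb Ec_t=0$ and $\|c_t\|_1\le2h$. By Lemma 3.3, we can couple a uniform pair $(r_t,\sigma_t)$ with a vector $\xi'\sim\mu$ so that

$$\Pr\big[\xi'\ne\mathrm{val}(\sigma_t)+c_t\big]\le 8h^2/N^2 .$$

Draw from this coupling, and let $\sigma'_t$ be a uniform preimage of $\xi'$ under $\mathrm{val}$. Given the earlier rounds and $a_t$, each of $(r_t,\sigma_t)$ and $\sigma_t'$ is then uniform. In particular, $V_1$ is uniform.

For the other views, let $t\ge2$ and condition on $z_1$ and on all rounds up to $t-2$. This fixes $z_{t-1}$, while $(a_{t-1},r_{t-1})$ remains uniform. Since $r_{t-1}(1-r_{t-1})\neq0$, the point $z_t=\Gamma_{t-1}(r_{t-1})$ is uniform. The pair $(a_t,\sigma'_t)$ is uniform given all rounds before $t$. Hence $(z_t,a_t,\sigma_t')$ is uniform and independent of the earlier triples of the same parity. The triple for $t=1$ is also uniform. Thus $V_2$ and $V_3$ are uniform.

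Conditions (a) and (b) always hold, by construction and by (3). Therefore

$$\Pr[\text{the record is invalid}]\le\frac{8Th^2}{N^2}\le\frac1{48TN}.\tag{6}$$

**3. False formulas.** Put $g^\star_t=f_t\circ\Gamma_t$, and let $\zeta_t(r,v)=\mathbb I[g_t^\star(r)=v]$ for $(r,v)\in I$. The vector $\zeta_t$ depends only on $(z_t,a_t)$ and has exactly $h$ ones. Define

$$\varphi_1(V_1)=-\sum_{t}\langle\mathrm{val}(\sigma_t),\zeta_t\rangle,$$

$$\varphi_2(V_2)=\sum_{t\text{ odd}}\langle\mathrm{val}(\sigma'_t),\zeta_t\rangle,\qquad\varphi_3(V_3)=\sum_{t\text{ even}}\langle\mathrm{val}(\sigma'_t),\zeta_t\rangle .$$

Each function takes $(z_t,a_t)$ from its own view. These are dual potentials used only in the analysis, so they need not be efficiently computable. We have $|\varphi_j|\le ThN$. In a uniform view the seeds are independent of all the $(z_t,a_t)$, so each $\varphi_j$ has mean zero.

For a valid record, (a) and (c) give $\varphi_1+\varphi_2+\varphi_3=\sum_t\langle c_t,\zeta_t\rangle$. By (5),

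$$\langle c_t,\zeta_t\rangle=h\,\mathbb I[g_t(r_t)=g^\star_t(r_t)]-\#\{r\in H:g_t(r)=g_t^\star(r)\}.$$

This is zero if $g_t=g_t^\star$. Otherwise the subtracted count is at most $2\Delta$.

Consider the claims "$v_t=f_{t-1}(z_t)$". The claim for $t=1$ is false because $\Psi$ is false. The claim for $t=T+1$ is true by (b). So for some $t$, claim $t$ is false and claim $t+1$ is true. The first property forces $g_t\ne g^\star_t$, by (b) and (3). The second says that $g_t(r_t)=g_t^\star(r_t)$. Hence every valid record satisfies

$$\varphi_1(V_1)+\varphi_2(V_2)+\varphi_3(V_3)\ \ge\ h-2\Delta T\ \ge\ h/2 .\tag{7}$$

**4. Amplification.** Let $\varepsilon=1/(24TN)$ and $J=1152\,T^2N^2\lceil\log_2(1/\delta)\rceil$. A string $w$ is a list of $J$ records, and $\pi_j(w)$ is the list of their $j$-th views. The circuit accepts if at most $\varepsilon J$ records are invalid.

If $\Psi$ is true, take independent records from step 2. By (6), each is invalid with probability at most $\varepsilon/2$. Hoeffding's inequality bounds the rejection probability by $\exp(-J\varepsilon^2/2)\le\delta$.

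If $\Psi$ is false, let $B_j$ consist of the lists on which the sum of $\varphi_j$ is at least $Jh/12$. By Hoeffding's inequality, its density is at most $\exp(-J/(288T^2N^2))\le\delta$. For $w\in W$, inequality (7) shows that the three sums add up to at least

$$(1-\varepsilon)J\,\frac h2-\varepsilon J\cdot3ThN\ \ge\ \frac{Jh}4 .$$

One of them is therefore at least $Jh/12$. ∎

### 3.3 Reduction to the hypercube

The next theorem turns an arbitrary circuit into the Hamming cost. Uniform substrings become uniform laws on affine subspaces.

**Theorem 3.5.** *There is a rational constant $\gamma_0\in(0,1)$ such that the following holds for $M\in\{2,3\}$. Suppose we are given a circuit accepting $W\subseteq\mathbb F_2^m$ and projections $\pi_j:\mathbb F_2^m\to\mathbb F_2^{k_j}$, $j\le M$, onto disjoint blocks. One can construct in polynomial time an integer $\theta_0$, affine subspaces $A_j\subseteq\mathbb F_2^n$, and linear maps $\nu_j$ with $\nu_j(A_j)=\mathbb F_2^{k_j}$, such that:*

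1. *All points $x_j\in A_j$ satisfy $D(x_1,\dots,x_M)\ge\theta_0$.*
2. *If such points satisfy $D(x_1,\dots,x_M)<\theta_0+\gamma_0n$, then some $w\in W$ has $\pi_j(w)=\nu_j(x_j)$ for all $j$.*
3. *For every $w\in W$, the uniform laws on the fibers $\{x\in A_j:\nu_j(x)=\pi_j(w)\}$ have a coupling with $D=\theta_0$ almost surely.*

The proof is in Appendix A.3.

*Proof of Theorem 3.2.* **1. Three lewards.** Apply Theorem 3.4 with $\delta=\gamma_0/8$. Then apply Theorem 3.5 with $M=3$, and set $U_j=A_j$.

Suppose $\Psi$ is true, and draw $\omega$ as in Theorem 3.4. If $\omega\in W$, draw $(x_1,x_2,x_3)$ from the coupling in part 3 of Theorem 3.5. Otherwise draw the $x_j$ independently and uniformly from the fibers over $\pi_j(\omega)$. All fibers of $\nu_j$ in $A_j$ have equal size, so $x_j$ is uniform on $A_j$. Therefore

$$\mathrm{Bar}^\star\le\theta_0+\delta n=\theta_0+\gamma_0n/8 .$$

Suppose $\Psi$ is false. Under any coupling, each $\nu_j(x_j)$ is uniform. With probability at least $1-3\delta$, none of them lies in its set $B_j$. On this event no $w\in W$ has these projections, so $D\ge\theta_0+\gamma_0n$. Since $D\ge\theta_0$ always,

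$$\mathrm{Bar}^\star\ge\theta_0+(1-3\delta)\gamma_0n\ge\theta_0+5\gamma_0n/8 .$$

This proves hardness with $\theta=\theta_0+\gamma_0n/8$ and $\gamma=\gamma_0/2$.

**2. One coin.** Apply Theorem 3.5 to the same $W$ with $M=2$ and the two blocks $\pi_1$ and $(\pi_2,\pi_3)$. Set $U=A_1$, $X=A_2$ and $(o_0,o_1)=\nu_2$.

If $\Psi$ is true, the sampling procedure of step 1 gives a pair $(u,x)$ with $u$ uniform, $o_0(x)=\pi_2(\omega)$ and $o_1(x)=\pi_3(\omega)$. Its law is feasible in (4) and costs at most $\theta$. If $\Psi$ is false, every feasible law makes each of $\nu_1(u)$, $o_0(x)$ and $o_1(x)$ uniform. The same union bound gives a cost of at least $\theta+\gamma n$.

**3. Membership in PSPACE.** In either problem, maximize the $\Pi$-weighted sum of $n-\text{cost}$ over nonnegative $\Pi$ whose three marginals are *at most* the prescribed ones. This is a packing program of size $2^{O(n)}$ with polynomial-time computable entries.

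Any solution can be completed to one with exact marginals by adding a coupling of the three residuals. In (4), this uses that $(o_0,o_1)$ is onto. Completion does not decrease the objective, so the optimum is $n-V$. Fact 2.3 approximates it within $\gamma n/3$ in polynomial space. ∎

### 3.4 Consequences for learning-based algorithms

A *policy of size $S$* is a randomized Boolean circuit with $S$ gates that maps the current state to the next action. This includes finite-precision neural policies, up to polynomial overhead. We may also allow gates for an oracle $\mathcal O$.

In the one-coin problem, call a policy *$\varepsilon$-good* if its output law is within total variation $\varepsilon$ of the reward and it makes at most $\mathrm{Coin}^\star+\varepsilon n$ moves in expectation. With three lewards, call three policies $\varepsilon$-good if their terminal laws are pairwise within $\varepsilon$ and together they make at most $\mathrm{Bar}^\star+\varepsilon n$ moves in expectation.

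**Corollary 3.6.** *Let $\varepsilon=\gamma/17$. Fix either problem and any oracle $\mathcal O$. If all instances have $\varepsilon$-good policies of size $\mathrm{poly}(n)$ with $\mathcal O$-gates, then $\mathrm{PSPACE}\subseteq\mathrm{PH}^{\mathcal O}$.*

The proof is in Appendix A.4. The hypothesis is only that the policies exist. No choice of loss, regularizer or optimizer can therefore avoid the conclusion.

Without an oracle, the conclusion is $\mathrm{PH}=\mathrm{PSPACE}$, and the polynomial hierarchy collapses. With a #P oracle, a policy can compute exact partition functions and conditional probabilities for any efficiently computable reward. Even such policies do not suffice unless $\mathrm{PSPACE}=\mathrm{PH}^{\#\mathrm P}$, which collapses the counting hierarchy.

For the coin-free problem (1), we can prove less. If $\mathcal L$ and $\mathcal R$ are uniform on a linear code $C$ and on a coset $C+y$, then $W_1(\mathcal L,\mathcal R)=d(y,C)$. This is NP-hard to approximate within any constant factor (Arora et al., 1997). Those instances still have a short optimal plan, namely a translation. Theorem 3.5 gives instances with no small near-optimal policy.

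**Proposition 3.7.** *Suppose there are one-way permutations secure against polynomial-size circuits. Then there is a polynomial-time constructible family of affine subspaces $U,X$, with uniform laws $\mathcal L,\mathcal R$, with the following property. On all sufficiently large instances, every polynomial-size policy that stops in $X$ makes at least $W_1(\mathcal L,\mathcal R)+\gamma n$ moves in expectation.*

*Proof.* Let $F$ be the permutation. Apply Theorem 3.5 with $M=2$ to $W=\{(F(y),y)\}$, and set $U=A_1$, $X=A_2$. Both blocks of a uniform element of $W$ are uniform, so $W_1(\mathcal L,\mathcal R)=\theta_0$.

Given a uniform string $a$, sample $u$ uniformly from the fiber $\nu_1(u)=a$. Run the policy for at most $\theta_0+\gamma_0n$ moves. If it stops at $x$ in fewer moves than this, then $\nu_2(x)=F^{-1}(a)$. One-wayness makes the probability of this event $o(1)$. Every trajectory has at least $\theta_0$ moves, so the expectation is at least $\theta_0+(1-o(1))\gamma_0n$. ∎

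## 4 Conclusion

We showed that approximate optimal transport with three marginal constraints captures all of polynomial space. This holds for the Hamming cost and for marginals defined by linear equations. A minimum-flow GFlowNet reaches this regime when its environment flips one coin, or when three GFlowNets must agree on a target. In these settings a near-optimal policy can be much harder to represent than a correct sampler.

We did not settle whether the coin-free two-marginal problem is PSPACE-hard to approximate. Our proof needs the third view, because merging $V_2$ and $V_3$ would reveal the challenges and make Lemma 3.3 inapplicable. The results are also worst-case, and the constant $\gamma$ is small. They are consistent with the success of GFlowNets on hypergrid and permutation benchmarks. They indicate that a general scalability guarantee must assume more than easy marginals and easy shortest paths.

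## References

- Agueh, M. and Carlier, G. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.
- Altschuler, J. and Boix-Adserà, E. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022. arXiv:2101.01100.
- Arora, S., Babai, L., Stern, J., and Sweedyk, Z. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.
- Beaver, D. and Feigenbaum, J. Hiding instances in multioracle queries. *STACS*, 1990.
- Beigi, S., Etesami, O., Mahmoody, M., and Najafi, A. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502, 2025.
- Ben Daniel, S. Causal distance: comparing randomized computations that must be matched in time. arXiv:2612.12703, 2026. See also arXiv:2612.12708.
- Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., and Vadhan, S. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.
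- Bengio, E., et al. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.
- Borodin, A. On relating time and space to size and depth. *SIAM J. Comput.*, 1977.
- Brunswic, L., et al. A theory of non-acyclic generative flow networks. *AAAI*, 2024.
- Dinur, I. The PCP theorem by gap amplification. *J. ACM*, 2007.
- Feigenbaum, J. and Fortnow, L. Random-self-reducibility of complete sets. *SIAM J. Comput.*, 1993.
- Ito, T., Kobayashi, H., and Matsumoto, K. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. *CCC*, 2009.
- Jain, R., Upadhyay, S., and Watrous, J. Two-message quantum interactive proofs are in PSPACE. arXiv:0905.1300, 2009.
- Justesen, J. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory*, 1972.
- Liu, Y. Two messages suffice for quantum interactive proof systems. arXiv:2611.31236, 2026.
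- Luby, M. and Nisan, N. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.
- Lund, C., Fortnow, L., Karloff, H., and Nisan, N. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
- Maksimov, I., Morozov, N., Belomestny, D., and Samsonov, S. Your GFlowNet secretly learns an optimal transport plan. arXiv:2606.06272, 2026.
- Morozov, N., et al. Revisiting non-acyclic GFlowNets in discrete environments. *ICML*, 2025.
- Pan, L., et al. Stochastic generative flow networks. *UAI*, 2023.
- Shamir, A. IP = PSPACE. *J. ACM*, 1992.
- Shen, A. IP = PSPACE: simplified proof. *J. ACM*, 1992.
- Stockmeyer, L. On approximation algorithms for #P. *SIAM J. Comput.*, 1985.
- Taşkesen, B., Shafieezadeh-Abadeh, S., Kuhn, D., and Natarajan, K. Discrete optimal transport with independent marginals is #P-hard. *SIAM J. Optim.*, 2023. arXiv:2203.01161.

## A Full theoretical results

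### A.1 Arithmetization

Let the matrix of $\Psi$ have $c$ clauses. Start from the polynomial

$$f_T=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals}}(1-\text{literal})\Big),$$

where a literal is $z_i$ or $1-z_i$. For a polynomial $f$, write $f^0,f^1$ for its restrictions to $z_i=0,1$. Define

$$\forall_if=f^0f^1,\qquad\exists_if=1-(1-f^0)(1-f^1),\qquad\mathrm{Lin}_if=(1-z_i)f^0+z_if^1 .$$

Process the quantifiers from the innermost outwards. For each one, apply $\mathrm{Lin}_1,\dots,\mathrm{Lin}_\ell$ and then the quantifier's operator. This takes $T=\ell(\ell+1)$ steps, each of the form (3).

The operator $\mathrm{Lin}_i$ replaces positive powers of $z_i$ by $z_i$. It preserves values on Boolean points and never raises the degree. Quantifier operators act only on multilinear polynomials. Hence all degrees are at most $\Delta=\max(3c,2\ell)$, and the last polynomial is the truth value of $\Psi$.

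### A.2 Proof of Lemma 3.3

Let $S_v$ be translation by $v$ on $\ell^1(\mathbb Z^I)$. For a signed unit vector $e$, put $\nabla_e=S_e-1$. Up to a translation, $\mu=\upsilon*\upsilon$, where $\upsilon$ is uniform on $\{0,\dots,N-1\}^I$. Since $\|\nabla_e\upsilon\|_1=2/N$,

$$\|\nabla_e\nabla_{e'}\mu\|_1\le\|\nabla_e\upsilon\|_1\,\|\nabla_{e'}\upsilon\|_1=4/N^2 .$$

Fix a value of $c$ and write it as a sum $e^{(1)}+\dots+e^{(b)}$ of $b\le B$ signed unit vectors. Telescoping twice gives

$$S_c-1-\sum_{p}\nabla_{e^{(p)}}=\sum_{p<p'}S_{e^{(1)}+\dots+e^{(p-1)}}\nabla_{e^{(p)}}\nabla_{e^{(p')}} .$$

We also have $\nabla_{-e}=-\nabla_e-\nabla_e\nabla_{-e}$. Let $e_i$, $i\in I$, be the standard basis. Then $S_c-1-\sum_ic_i\nabla_{e_i}$ is a signed sum of at most $b(b+1)/2\le B^2$ translated second differences. Hence

$$\Big\|S_c\mu-\mu-\sum_ic_i\nabla_{e_i}\mu\Big\|_1\le4B^2/N^2 .$$

Averaging over $c$ removes the linear term. Total variation is half the $\ell^1$ distance. ∎

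### A.3 Proof of Theorem 3.5

**Step 1: constraints.** Let $E:\mathbb F_2^m\to\mathbb F_2^{m'}$ be a polynomial-time constructible linear code with relative distance at least an absolute constant $\delta_1>0$ (Justesen, 1972). Apply Fact 2.2 to a circuit accepting $E(W)$, and let $K_0$ be the number of constraints.

Repeat each constraint $m'$ times. For each input bit, add $K_0$ always-true constraints whose scope is that bit. Discard unused auxiliary bits. There are now $K=2K_0m'$ constraints.

Fix a positive rational $\eta\le\min(\delta_1,\varepsilon_1)/2$. Let $\beta$ be an assignment whose input part is a codeword $E(w)$. Then:

- (P1) If $\beta$ violates fewer than $\eta K$ constraints, then $w\in W$.
- (P2) If $\beta$ is nonzero on the scopes of fewer than $\eta K$ constraints, then $w=0$.

For (P1), the violated fraction of the original constraints is below $\varepsilon_1$. So $E(w)$ is at relative distance less than $\delta_1$ from a word of $E(W)$, and must equal it. For (P2), a nonzero codeword is nonzero on the scopes of at least $\delta_1K/2$ of the added constraints.

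**Step 2: a linear space.** Each constraint $\kappa$ receives a *cell* of coordinates. For each assignment $y$ to its scope, the cell has one coordinate if $y$ satisfies $\kappa$, and two *twin* coordinates otherwise. The total number of coordinates is $n_0\le2^{q+1}K$.

Consider vectors $p\in\mathbb F_2^{n_0}$ whose twins agree, and write $p_{\kappa,y}$ for their entries. Let $P$ be the set of such $p$ for which there exist $\alpha\in\mathbb F_2$, $w\in\mathbb F_2^m$ and an assignment $\beta$ with input part $E(w)$, such that

$$\sum_yp_{\kappa,y}=\alpha,\qquad\sum_yp_{\kappa,y}\,y=\beta|_{\kappa}\qquad\text{for all }\kappa .\tag{8}$$

All sums are over $\mathbb F_2$, and a pair of twins is counted once. The set $P$ is a linear subspace. The values $\alpha(p),\beta(p),w(p)$ are uniquely determined and linear in $p$. Gaussian elimination computes $P$ and these maps.

For $\beta$ with input part $E(w)$, define $\chi(\beta)_{\kappa,y}=\mathbb I[y=\beta|_\kappa]$. This vector lies in $P$ and is mapped to $(1,w)$ by $(\alpha,w)$. Adding $\chi(0)$ gives a vector mapped to $(0,w)$. So $(\alpha,w):P\to\mathbb F_2\times\mathbb F_2^m$ is onto. If $\beta$ satisfies all constraints, $\chi(\beta)$ has weight $K$.

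**Step 3: the subspaces.** Put $n=Mn_0$, $\theta_0=MK$ and $\gamma_0=\eta/(3\cdot2^{q+1})$, so that $\gamma_0n\le\eta K$. Write points of $P^M$ as $x=(x^1,\dots,x^M)$. Let $A_j\subseteq P^M$ be defined by

$$\alpha(x^i)=\mathbb I[i=j]\ \text{ for all }i,\qquad\sum_iw(x^i)=0,\qquad\pi_i\,w(x^i)=0\ \text{ for }i\ne j .$$

Set $\nu_j(x)=\pi_j\,w(x^j)$, extended linearly to $\mathbb F_2^n$.

To see that $\nu_j$ maps $A_j$ onto $\mathbb F_2^{k_j}$, take any string supported on block $j$. Assign it to $w(x^j)$ and to one other $w(x^i)$, and assign zero to the remaining component, if any. Step 2 provides a point of $A_j$ with these values.

For every $j$, the fibers of $\nu_j$ in $A_j$ are cosets of the same space

$$C=\Big\{x\in P^M:\ \alpha(x^i)=0\text{ and }\pi_i\,w(x^i)=0\text{ for all }i,\ \ \sum_iw(x^i)=0\Big\}.$$

**Step 4: part 3.** Let $w\in W$, and let $\beta$ be a satisfying assignment that extends $E(w)$. Let $w^2$ agree with $w$ on block 1 and vanish elsewhere. Put $w^1=w+w^2$, and put $w^3=0$ if $M=3$. Then $\sum_iw^i=w$, and $\pi_iw^i=0$ for all $i$.

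Choose $\bar x\in P^M$ with $\alpha(\bar x^i)=0$ and $w(\bar x^i)=w^i$. Draw $c$ uniformly from $C$. Obtain $x_j$ from $\bar x+c$ by adding $\chi(\beta)$ to the $j$-th component. Then $x_j\in A_j$ and $\nu_j(x_j)=\pi_j(w)$. Moreover, $x_j$ is uniform on this fiber. In each component the points disagree exactly on the support of $\chi(\beta)$, so $D=MK$.

**Step 5: parts 1 and 2.** Let $x_j\in A_j$ for all $j$. For $i\neq j$, the vector $x_j^j+x_i^j$ has $\alpha=1$. By (8), it is nonzero in every cell. So each of the $MK$ cells contains a disagreement, which proves part 1.

Now suppose $D<MK+\eta K$. Call a cell *clean* if it contains exactly one coordinate of disagreement. Fewer than $\eta K$ cells are not clean. On a clean cell, the difference of any two of the points has weight at most one, so it vanishes on all twins. By (8), it is zero there if its $\alpha$ is $0$. If its $\alpha$ is $1$, it is the indicator of one satisfying local assignment.

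Fix $j$. For $i,i'\ne j$, the vector $x_i^j+x_{i'}^j$ has $\alpha=0$. Its assignment therefore vanishes on the scope of every clean cell, and (P2) gives $w(x_i^j)=w(x_{i'}^j)$. Denote this common value by $b^j$. The definition of $A_i$ gives $\pi_jb^j=0$.

For $i\ne j$, the vector $x_j^j+x_i^j$ has $\alpha=1$. Its assignment satisfies the constraint of every clean cell. By (P1),

$$\omega_j:=w(x_j^j)+b^j\in W .$$

The equation $\sum_iw(x_j^i)=0$ now reads $\omega_j=\sum_ib^i$. Hence all the $\omega_j$ equal a single string $\omega\in W$. Finally, $\nu_j(x_j)=\pi_j(\omega+b^j)=\pi_j(\omega)$. ∎

### A.4 Proof of Corollary 3.6

Let $V$ be the optimal value. Consider randomized circuits that map an initial point directly to a terminal point. We use one circuit in the coin problem and three in the barycenter problem. Outputs that are not terminal states are replaced by a fixed terminal state.

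Define the *cost* of the circuits as their total expected Hamming displacement. Define their *error* as the largest total variation distance appearing in the definition of $\varepsilon$-good.

**Step 1: good policies give good circuits.** Each $\varepsilon$-good policy makes at most $2n$ moves in expectation. Run it for $\lceil2n/\varepsilon\rceil$ moves, and output a fixed terminal state if it has not stopped. By Markov's inequality, this changes the result with probability at most $\varepsilon$. We obtain polynomial-size circuits with cost at most $V+4\varepsilon n$ and error at most $3\varepsilon$.

**Step 2: circuits certify an upper bound.** We claim that any circuits with cost $c$ and error $e$ satisfy $V\le c+2en$.

With three lewards, use the first terminal law as the barycenter. The other two are within $en$ of it in $W_1$.

With one coin, the distances of $o_0(x)$ and $o_1(x)$ from uniform sum to $2e$. Couple each of them maximally with a uniform string. If either differs from its uniform string, replace $x$ by a point of $X$ that has these two strings as its images. Such a point exists because $(o_0,o_1)$ is onto. The replacement occurs with probability at most $2e$, and the resulting law is feasible in (4).

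**Step 3: verification.** Given an instance of Theorem 3.2, guess the circuits. Estimate their cost within $\varepsilon n$ by sampling. Estimate their error within $\varepsilon$ using sampling, Fact 2.4 and the identity

$$\mathrm{TV}(p,p')=\mathbb E_{x\sim p}\max\{0,\ 1-p'(x)/p(x)\}.$$

Accept if the two estimates are at most $\theta+5\varepsilon n$ and $4\varepsilon$.

The estimates are accurate with high probability. When they are, step 1 supplies an accepted guess if $V\le\theta$. By step 2, acceptance of any guess implies $V\le\theta+16\varepsilon n<\theta+\gamma n$. Hence $\mathrm{PSPACE}\subseteq\mathrm{MA}^{\mathrm{NP}^{\mathcal O}}\subseteq\mathrm{PH}^{\mathcal O}$. ∎

### A.5 Relation to two-message quantum proofs

We show how Theorem 3.4 implies the inclusion $\mathrm{PSPACE}\subseteq\mathrm{QIP}(2)$, which is due to Liu (2026).

The verifier prepares $(3\cdot2^k)^{-1/2}\sum_{j,a}|j,a\rangle|j,a\rangle$ and sends the second register. The prover returns a register holding a pair $(j,w)$. The verifier measures the projector $Q$ onto the span of the orthonormal vectors

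$$|\psi_w\rangle=3^{-1/2}\sum_{j=1}^3|j,\pi_j(w)\rangle|j,w\rangle,\qquad w\in W .$$

This is efficient: check consistency and membership in $W$, uncompute the first register, and test that $j$ is in uniform superposition.

If $\Psi$ is true, let $p$ be the law of $\omega$. The prover applies the isometry

$$|j,a\rangle\mapsto\sum_{w:\,\pi_j(w)=a}\sqrt{2^kp(w)}\ |j,w\rangle .$$

The verifier accepts with probability $p(W)\ge1-\delta$.

If $\Psi$ is false, let $Z$ project the verifier's register onto the pairs with $a\in B_j$. This event has probability at most $\delta$, whatever the prover does. The vectors $(1-Z)|\psi_w\rangle$, $w\in W$, are orthogonal and have squared norm at most $2/3$. So $\|Q(1-Z)\|^2\le2/3$, and the acceptance probability is at most $(\sqrt{2/3}+\sqrt\delta)^2$. For $\delta=2^{-10}$ this is below $3/4$. The error reduction of Jain et al. (2009, Section 3.2) turns this constant gap into the standard one. ∎
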